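\documentclass[twoside,11pt]{article}

\usepackage[abbrvbib, preprint]{jmlr2e}
\usepackage{amsmath}

\def\R{\mathbb{R}}
\def\Y{\mathbb{Y}}
\newcommand{\pf}{{\noindent \bf Proof. }}
\newcommand{\epf}{\hfill $\blacksquare$\\}

\ShortHeadings{A classification of statistically equivalent blocks}{}
\firstpageno{1}

\begin{document}

\title{A classification of statistically equivalent blocks\\ for model-free fiducial inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\editor{}
\maketitle

\begin{abstract}
A conformal prediction (CP) algorithm without ties divides the sample space into $n+1$ focal sets, each containing the next observation with probability $1/(n+1)$. Model-free generalized fiducial (GF) inference reads these sets as a fiducial distribution, but their calibration is only an average over training samples. For a fixed score much more is true: the population probabilities of the focal sets form a pivot, and the sets are statistically equivalent blocks in the sense of Tukey. In this paper, all deterministic, symmetric rules with this property are classified, for every $n$, on any standard Borel space, and with no regularity beyond measurability. A rule has the property if and only if any two samples are separated by an event, in a sense made precise below. Equivalently, the rule is a limit of rules that glue ordinary spacings together according to a dissection of a product of two simplices. It follows that the GF plausibility function of every such rule is valid in finite samples for every fixed event and every fixed score, and that no score based on distances between observations has the property. The class is strictly larger than the sequential constructions of Tukey, Fraser, and Kemperman, and a new family in it is obtained from stable matchings. The reduction to spacings also holds for single tolerance regions, which gives a general counterpart to Robbins' theorem on order statistics.
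\end{abstract}

\section{Introduction}\label{sec:intro}

A fiducial probability can be checked against repeated sampling when it comes from a pivot. The model-free GF framework of \cite{williams2023} takes as its pivot the rank of the nonconformity score of a future observation. Inverting the rank gives $n+1$ disjoint focal sets of equal mass. Unions of these sets recover the CP sets of \cite{vovk2005}, and the associated belief and plausibility functions assign a degree of evidence to every other event. This extends the Dempster--Hill procedure \citep{dempster1963,hill1968}, and with it nonparametric predictive inference \citep[NPI;][]{augustin2004}, to arbitrary scores.

The Dempster--Hill procedure, however, has a stronger pivot than the rank. The population probabilities of its focal sets, called their {\em coverages}, are jointly Dirichlet for every continuous population. This is what permits exact statements about several future observations, about the error rate given the training data, and about the population itself. The exact concentration formula for focal sets in \cite{williams2023} rests on this pivot, and is established there only for the identity score on the real line. The question is which other scores retain it.

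In this paper, that question is answered completely by Theorem \ref{thm:main}, in two forms. The first is a criterion that compares two samples at a time: there must be an event that contains certain focal sets of the first sample, lies within the same focal sets of the second, and holds more points of the first sample than of the second. The second form is a construction. Cut the space into strata, take the usual spacings within each stratum, and glue them according to a dissection of a product of two simplices. Every dissection gives a rule with distribution-free coverages, and every such rule is a limit of these. The result bears on three lines of earlier work.

First, partitions with Dirichlet coverages are the {\em statistically equivalent blocks} of the classical theory of tolerance regions. \cite{wilks1941} obtained them from order statistics, and \cite{robbins1944} proved, under regularity conditions, that only order statistics give symmetric distribution-free tolerance limits on the line. On other spaces, increasingly general sequential cutting schemes were given by \cite{wald1943}, \cite{tukey1947}, \cite{fraser1951,fraser1953}, and \cite{kemperman1956}. The closest converse appears to be that of \cite{fraser1956}, an analytic condition on the indicator function of a region. Lemma \ref{lem:count} below is a condition of that kind, and is the starting point here. It does not describe the rules that satisfy it.

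Second, the beta law for the coverage of split CP is well understood \citep{vovk2012,hulsman2022,marques2023}, while full CP in general has no comparable guarantee \citep{bian2023}. Recently, \cite{ndiaye2025} extended the Dempster--Hill procedure to vectors by ranking with optimal assignments. The classification determines which full CP rankings share the joint coverage law of split CP. It also shows that these rankings give calibrated evidence about events that are not CP sets (Theorem \ref{thm:events}), which is the purpose for which model-free GF was proposed.

Third, a conformal ranking restricted to a finite set is a {\em matching field} in the sense of \cite{sturmfels1993}. The counting bijection in Theorem \ref{thm:main}(iii) was proved for optimal assignments by \cite{bernstein1993}, and for all matching fields satisfying the {\em linkage} axiom by \citet[Theorem 3.23]{loho2020}; related bijections for triangulations are due to \cite{postnikov2009}. Linkage is therefore sufficient for Dirichlet coverages, as is sequential cutting. It is shown in Section \ref{sec:illustration} that neither is necessary. The criterion given here resembles the pairwise characterization of unique sink orientations by \cite{szabo2001}. The sampling and Ramsey argument in Section \ref{sec:spacings} adapts a device from property testing \citep{alon2000,austin2010}.

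The exposition proceeds in the following order. Section \ref{sec:motivation} explains what is gained from a distribution-free coverage law. Section \ref{sec:setup} fixes the setting and reduces the question to counting. The classification is stated and proved in Section \ref{sec:main}, and its consequences for inference are drawn in Section \ref{sec:consequences}. Non-sequential constructions are illustrated in Section \ref{sec:illustration}, and Section \ref{sec:conclusion} records what remains open.

\section{Validity beyond the next observation}\label{sec:motivation}

Suppose that a laboratory computes a $95\%$ CP set from $n$ reference specimens and then uses it to screen ten thousand patients. The CP guarantee averages over all reference samples the laboratory might have drawn, but the patients share the one that was drawn. To hold the procedure accountable, one needs to know how far the realized error rate can stray from $5\%$.

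Let $W(S,P)$ be the vector of coverages of the focal sets, for a sample $S$ from a population $P$. Suppose that, for every $P$,
\begin{equation}\label{eq:pivot}
W(S,P) = U \sim \text{Dirichlet}(1,\dots,1).
\end{equation}
Then any prespecified union of $r$ focal sets has beta$(r,n+1-r)$ coverage, which answers the laboratory's question exactly. The numbers of future observations in the focal sets follow the P\'olya urn used in NPI, at every horizon. Moreover, the GF switching principle \citep{hannig2016} applies to (\ref{eq:pivot}) with the population as the unknown. If $C$ has Dirichlet probability $1-\alpha$, then $\{P : W(S,P) \in C\}$ has both GF belief and frequentist coverage equal to $1-\alpha$.

Uniformity of the rank gives only the first moment of (\ref{eq:pivot}). Consider the example of \cite{williams2023} with $n=2$, where the score of a point is its distance from the mean of the others. For $S=\{0,1\}$ the focal sets are, up to endpoints,
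\[
(0,1), \qquad (-1,0)\cup(1,2), \qquad \R\setminus[-1,2].
\]
Among the four points $0,1,10,11$, the sample $\{0,1\}$ puts both remaining points in its third focal set, and so does the sample $\{10,11\}$. This coincidence persists when the points are perturbed, and Lemma \ref{lem:count} shows that it is enough to rule out (\ref{eq:pivot}).

\section{Constructing blocks from GF inference}\label{sec:setup}

Let $\Y$ be a standard Borel space carrying a nonatomic probability measure $\lambda$. A {\em population} is any probability measure $P \ll \lambda$. On $\R^d$, a Gaussian $\lambda$ gives all distributions with a Lebesgue density. A statement holds for {\em almost every $N$-set} if it holds with probability one for the set of $N$ independent draws from $\lambda$. Fix $n \ge 1$, call a set of $n$ points a {\em sample}, and write $[q] := \{1,\dots,q\}$.

\subsection{Model-free GF inference}

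\begin{definition}[Block rule]
A rule with $q$ blocks is a Borel function $\ell : \Y^n\times\Y \to [q]$ that is symmetric in its first $n$ arguments. For a sample $S$, a label $v \in [q]$, and $V \subseteq [q]$, put
\[
A_v(S) := \{y \notin S : \ell(S,y) = v\}, \qquad A_V(S) := \bigcup_{v\in V}A_v(S), \qquad W_v := P\{A_v(S)\}.
\]
The rule is distribution-free if the law of $W = (W_1,\dots,W_q)$, for $S$ drawn iid from $P$, is the same for all populations $P$.
\end{definition}

A rule is {\em conformal} if $q=n+1$ and, for almost every $(n+1)$-set $T$, the map $y \mapsto \ell(T\setminus\{y\},y)$ is a bijection from $T$ to $[n+1]$. The rank under any nonconformity score that almost surely has no ties is a conformal rule. Conversely, a conformal rule is its own score. The blocks $A_v(S)$ are then the GF focal sets, and the plausibility and belief of an event $B$ are
\[
\overline{\mu}_S(B) := \frac{|\{v : A_v(S)\cap B \ne \emptyset\}|}{n+1}, \qquad \underline{\mu}_S(B) := 1-\overline{\mu}_S(B^c).
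\]
A single tolerance region, together with its complement, is a rule with $q=2$. Rules are compared in the distance $\rho(\ell,\ell') := \lambda^{n+1}\{\ell\ne\ell'\}$.

\subsection{Statistically equivalent blocks}

For a finite set $R \supseteq S$, define the {\em count vector}
\[
\kappa(S,R) := \big(|A_v(S)\cap R|\big)_{v\in[q]},
\]
and let $H_R$ be its distribution when $S$ is a uniformly chosen $n$-subset of $R$. The next lemma is the classical completeness argument \citep{halmos1946,fraser1956}, in the form needed here.

\begin{lemma}\label{lem:count}
A rule is distribution-free if and only if, for each $m \ge 0$, the distribution $H_R$ is the same for almost every $(n+m)$-set $R$. These common distributions determine the law of $W$. When $q=n+1$, property (\ref{eq:pivot}) holds if and only if, for each $m$ and almost every $(n+m)$-set $R$, the map $S \mapsto \kappa(S,R)$ is injective on the $n$-subsets of $R$.
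\end{lemma}
\pf If $R$ consists of $n+m$ iid draws from $P$, then by exchangeability $E_P H_R$ is the mixture of multinomial$(m,W)$ distributions over the law of $W$. As $m$ varies, these mixtures determine all moments of $W$, and hence its law. Constancy of $H_R$ is therefore sufficient.

For necessity, let $N=n+m$, and let $f$ be a bounded symmetric function with $\int f\,dP^N=0$ for every population. Take $P=\sum_{i=1}^N p_i\lambda(\cdot\mid E_i)$, where $E_1,\dots,E_N$ have positive measure. The integral is a homogeneous polynomial in $p$ that vanishes on the simplex, so it vanishes identically. Its coefficient of $p_1\cdots p_N$ is a positive multiple of $\int_{E_1\times\cdots\times E_N}f\,d\lambda^N$. Thus $f=0$ almost everywhere. Apply this to each coordinate of $H_R-E_\lambda H_R$.

Under (\ref{eq:pivot}), the multinomial mixture is uniform on the nonnegative integer vectors with $n+1$ coordinates and sum $m$. There are $\binom{n+m}{n}$ such vectors, which is also the number of $n$-subsets of $R$. So $H_R$ is uniform exactly when the count map is injective. \epf

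\section{Characterizing the rules with distribution-free coverages}\label{sec:main}

The first description of the class involves neither an unknown population nor future observations.

\begin{definition}[Separation]\label{def:sep}
For a rule with $n+1$ blocks, two samples $S$ and $S'$ are separated if, possibly after exchanging their roles, there are a Borel set $B$ and a set of labels $V$ such that
\begin{enumerate}
\item[(a)] $|S\cap B| > |S'\cap B|$;
\item[(b)] $A_V(S)\subseteq B$; and
\item[(c)] $B\cap A_{V^c}(S')$ is a $\lambda$-null set containing no point of $S$.
\end{enumerate}
The rule is separating if, in almost every $2n$-set, any two distinct $n$-subsets are separated.
\end{definition}

The two samples are allowed to overlap. Apart from the null set, (b) and (c) give
\[
\underline{\mu}_S(B) \ge \frac{|V|}{n+1} \ge \overline{\mu}_{S'}(B),
\]
so the belief in $B$ under one sample is at least its plausibility under the other. For the Dempster--Hill procedure, let $i$ be the first index at which the order statistics differ, say with $y_{(i)}<y'_{(i)}$. Then $B=(-\infty,y_{(i)}]$ and $V=[i]$ separate the samples.

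The second description is built from order statistics. Fix a Borel partition of $\Y$ into {\em strata} $E_1,\dots,E_k$ of positive measure, and a Borel function $s:\Y\to\R$ whose law under $\lambda$ has no atoms. The {\em type} of a sample is $b=(|S\cap E_j|)_{j\in[k]}$. A point $y\in E_j\setminus S$ belongs to {\em spacing} $(j,i)$ if exactly $i$ points $x\in S\cap E_j$ have $s(x)<s(y)$. Since $0\le i\le b_j$, there are $n+k$ spacings. Write $\Delta_r$ for the probability simplex in $\R^{r+1}$, and $e_1,e_2,\dots$ for its vertices.

\begin{definition}[Spacing and tiling rules]\label{def:tile}
A spacing rule is specified by a finite table $\tau$. For a sample of type $b$, it gives the label $\tau(b,j,i)\in[q]$ to all of spacing $(j,i)$. When $q=n+1$, it is a tiling rule if the sets
\[
\sigma_b := \textup{conv}\big\{(e_j,e_{\tau(b,j,i)}) : j\in[k],\ 0\le i\le b_j\big\},
\]
one for each type, form a dissection of $\Delta_{k-1}\times\Delta_n$. That is, they are full-dimensional simplices, their interiors are disjoint, and their union is the whole product.
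\end{definition}

The simplices need not meet face to face. When $n=1$ and $k=2$ the product is a square, and its two diagonals correspond to the two orders in which the strata can be placed end to end.

\begin{theorem}[Classification]\label{thm:main}
For a rule with $n+1$ blocks, the following are equivalent.
\begin{enumerate}
\item[(i)] The rule is distribution-free, and $E_\lambda W_v>0$ for every $v$.
\item[(ii)] The coverages are $\textup{Dirichlet}(1,\dots,1)$ for every population.
\item[(iii)] For each $m$ and almost every $(n+m)$-set $R$, the map $S\mapsto\kappa(S,R)$ is injective.
\item[(iv)] The rule is separating.
\item[(v)] The rule is a $\rho$-limit of tiling rules.
\end{enumerate}
Every such rule is conformal. In particular, a CP ranking without ties has distribution-free coverages if and only if it is separating.
\end{theorem}
\pf The argument combines Lemma \ref{lem:count} with three results proved in the following subsections. Lemma \ref{lem:count} gives (ii)$\Leftrightarrow$(iii), and Lemma \ref{lem:sep} gives (iii)$\Leftrightarrow$(iv). Theorem \ref{thm:spacing} and Lemma \ref{lem:tile} together give (ii)$\Leftrightarrow$(v). Clearly (ii) implies (i).

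Under (i), Theorem \ref{thm:spacing} supplies a distribution-free spacing rule with the same coverage law. Evaluate that rule at a population concentrated on one stratum. The $n+1$ spacings of this stratum have Dirichlet$(1,\dots,1)$ coverages and receive fixed labels. Since no $W_v$ vanishes almost surely, each label is used once, and (ii) follows.

Finally, (iii) with $m=1$ says that the rule is conformal, and every conformal rule has $E_\lambda W_v=1/(n+1)$. \epf

\subsection{Connection to the marriage theorem}

If two samples cannot be separated, then future observations can be chosen to make their count vectors agree. The choice is a matching problem, and the separating event is the obstruction in the marriage theorem of \cite{hall1935}.

\begin{lemma}\label{lem:sep}
A separating rule satisfies (iii). Conversely, a rule that satisfies (iii) for all $m\le n(n+1)$ is separating.
\end{lemma}
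\pf Suppose the rule is separating. Draw $R$ iid from $\lambda$, and let $S$ and $S'$ be given by two distinct, fixed sets of indices. Condition on these samples, and take $B$ and $V$ as in Definition \ref{def:sep}. The null set in (c) contains no point of $S\cup S'$, and almost surely no other point of $R$. Therefore
\[
|A_V(S)\cap R| \le |B\cap R|-|B\cap S| < |B\cap R|-|B\cap S'| \le |A_V(S')\cap R|,
\]
and the count vectors differ.

For the converse, let $Z$ be the set of points of an infinite iid sequence from $\lambda$. With probability one, the count map is injective for every $R\subset Z$ with $n \le |R|\le n+n(n+1)$. Also with probability one, every set $A_v(S)\cap A_w(S')$ of positive measure, with $S,S'\subset Z$, contains infinitely many points of $Z$. Fix such a $Z$ and distinct samples $S,S'\subset Z$.

Form a directed graph on the labels, with an arc $v\to w$ whenever
\[
\lambda\{A_v(S)\cap A_w(S')\}>0.
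\]
Say that $x\in S\setminus S'$ {\em reaches} $x'\in S'\setminus S$ if there is a directed path, possibly of length zero, from $\ell(S',x)$ to $\ell(S,x')$.

Suppose there were a bijection $x\mapsto x'$ from $S\setminus S'$ to $S'\setminus S$ such that each $x$ reaches its image. For each $x$, take a path $v_0\to\cdots\to v_r$ with $r\le n$, and choose points
\[
y_i\in Z\cap A_{v_{i-1}}(S)\cap A_{v_i}(S'), \qquad i=1,\dots,r,
\]
never using a point twice. Under $S$, the points $y_1,\dots,y_r,x'$ have labels $v_0,\dots,v_r$. Under $S'$, the points $x,y_1,\dots,y_r$ have the same labels. Let $R$ consist of $S\cup S'$ and all the chosen points. Summing over the paths gives $\kappa(S,R)=\kappa(S',R)$, while $|R|-n\le n(n+1)$. This is a contradiction.

By the marriage theorem, there is consequently a set $X\subseteq S\setminus S'$ such that the set $X'$ of points reached from $X$ has $|X'|<|X|$. Let $V$ be the set of labels reachable from $\{\ell(S',x):x\in X\}$, and put
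\[
B := X\cup A_V(S).
\]
Then (b) holds. Also $S\cap B=X$ and $S'\cap B=X'$, which gives (a). Since $X\subseteq A_V(S')$, the set in (c) equals $A_V(S)\cap A_{V^c}(S')$. It contains no point of $S$, and it is null because no arc leaves $V$. \epf

\subsection{Connection to order statistics}\label{sec:spacings}

The next result holds for any number of blocks, and so it covers single tolerance regions. It says that every distribution-free rule is, up to an arbitrarily small error, assembled from order statistics. The approximating rules are themselves {\em exactly} distribution-free.

\begin{theorem}\label{thm:spacing}
Let $\ell$ be a distribution-free rule with $q$ blocks. For every $\epsilon>0$ there is a distribution-free spacing rule $\ell'$, with the same coverage law, such that $\rho(\ell,\ell')<\epsilon$. Conversely, a $\rho$-limit of distribution-free rules is distribution-free, and its coverage law is the weak limit of theirs.
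\end{theorem}
\pf For the converse, suppose $\rho(\ell_r,\ell)\to0$, and let $W^{(r)}$ be the coverages of $\ell_r$. For each population, absolute continuity gives
\[
E_P\|W^{(r)}-W\|_1\le 2P^{n+1}\{\ell_r\ne\ell\}\to0.
\]
So the law of $W$ is a limit of laws that do not depend on $P$.

For the direct statement, identify $(\Y,\lambda)$ with $[0,1]$ and Lebesgue measure \citep[Theorem 17.41]{kechris1995}. Take $s(y)=y$, and let the strata be $k$ intervals of equal length, where $k$ is a power of two.

{\em Step 1: one representative from each stratum.} For $x\in E_1\times\cdots\times E_k$, call the finite array of labels $\ell(\{x_{j_1},\dots,x_{j_n}\},x_{j_{n+1}})$, over distinct indices, the {\em pattern} of $x$. Let $Y\sim\lambda^{n+1}$, let $J=(J_1,\dots,J_{n+1})$ list the strata of its coordinates, and write $x_J=(x_{J_1},\dots,x_{J_{n+1}})$. Define
\[
\eta(x):=\Pr\big\{J\text{ has a repeated entry, or }\ell(x_J)\ne\ell(Y)\big\}.
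\]
This depends only on the pattern of $x$. Let $X$ be uniform on $E_1\times\cdots\times E_k$ and independent of $Y$. Given a value of $J$ without repeats, $X_J$ is an independent copy of $Y$. Hence
\[
E\,\eta(X)\le\frac{n(n+1)}{2k}+E\Big[1-\sum_{v}\Pr\{\ell(Y)=v\mid J\}^2\Big].
\]
By martingale convergence, $\Pr\{\ell(Y)=v\mid J\}\to1\{\ell(Y)=v\}$ almost surely as $k\to\infty$, so the bound tends to zero. Fix $k$ for which it is below $\epsilon$. Some pattern with $\eta<\epsilon$ then has probability $\gamma>0$. Let $G$ be the set of $x$ with this pattern.

{\em Step 2: many representatives.} Draw a set $R_j$ of $M$ independent uniform points from each $E_j$. Then
\[
\Pr\{R_1\times\cdots\times R_k\subseteq G\}\ge\gamma^{M^k}>0.
\]
Indeed, replace the coordinates of $X$ one at a time by $M$ independent copies. Each replacement raises a conditional probability to the power $M$, and Jensen's inequality applies; this is the argument of \cite{erdos1964}. By Lemma \ref{lem:count}, almost surely every subset $R$ of $\bigcup_jR_j$ with at least $n$ points has the common distribution $H_R$ for its size. For each $M$, fix a realization with distinct points and both properties.

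{\em Step 3: extracting a table.} The product Ramsey theorem \citep[Section 5.1]{graham1990} states the following. Fix sizes $a_1,\dots,a_k$, an integer $L$, and a finite number of colors. If $M$ is large enough, then for every coloring of the tuples $(T_1,\dots,T_k)$ with $T_j\subseteq R_j$ and $|T_j|=a_j$, there are $L$-subsets $R'_j\subseteq R_j$ within which all tuples have one color.

Apply it successively to the finitely many $a$ with $\sum_ja_j=n+1$. Color a tuple with union $T$ by the list of labels $\ell(T\setminus\{y\},y)$, for $y\in T$ in increasing order. For each $L\ge n+1$, this produces $L$-sets $R'_1,\dots,R'_k$ on whose union $\ell(S,y)$ depends only on the type of $S$ and the spacing containing $y$. On that union, $\ell$ thus agrees with the spacing rule of some table $\tau_L$. There are finitely many tables, so one of them occurs for infinitely many $L$. Let $\ell'$ be its spacing rule on $[0,1]$.

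{\em Step 4: checking the new rule.} Any finite $R\subset[0,1]$ can be mapped into $\bigcup_jR'_j$, for one of these $L$, preserving order and strata. The distribution $H_R$ under $\ell'$ equals that of the image under $\ell$, which is the common distribution by Step 2. By Lemma \ref{lem:count}, $\ell'$ is distribution-free with the same coverage law as $\ell$. Finally, $R'_1\times\cdots\times R'_k\subseteq G$. So $\ell'(Y)=\ell(x_J)$ for $x\in G$ whenever $J$ has no repeats, and $\rho(\ell,\ell')\le\eta(x)<\epsilon$. \epf

For a single region, whether a table is distribution-free can in turn be decided by a finite computation, as the proof of the next result shows.

\begin{proposition}\label{prop:moments}
A rule with two blocks is distribution-free if and only if the first $5n$ moments of $W_1$ do not depend on the population.
\end{proposition}
\pf The details are in the Appendix. A discrepancy that first appeared in a later moment would require more $n$-subsets than a finite set has. \epf

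\subsection{Connection to products of simplices}

Put $\Pi:=\Delta_{k-1}\times\Delta_n$, and let $K:=\binom{n+k-1}{n}$ be the number of types. Identify the vertex $(e_j,e_v)$ of $\Pi$ with the edge $jv$ of the complete bipartite graph between strata and labels. Two standard facts are used \citep[Section 6.2]{deloera2010}. A collection of $n+k$ vertices spans a full-dimensional simplex exactly when its edges form a spanning tree, and every such simplex has volume $\text{vol}(\Pi)/K$.

\begin{lemma}\label{lem:tile}
A spacing rule with $n+1$ blocks satisfies (\ref{eq:pivot}) if and only if it is a tiling rule. Every dissection of $\Pi$ into simplices spanned by its vertices comes from a tiling rule.
\end{lemma}
\pf Let $p_j=P(E_j)$. The type $b$ is multinomial$(n,p)$. Given $b$, spacing $(j,i)$ has probability $p_jD_{ji}$, where the vectors $D_j$ are independent and uniform on $\Delta_{b_j}$. Thus the law of $W$ depends only on $p$, and does so continuously. Every $p\in\Delta_{k-1}$ arises from a population. It follows that (\ref{eq:pivot}) holds if and only if $(p,W)$ is uniform on $\Pi$ when $p$ is drawn uniformly from $\Delta_{k-1}$.

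With $p$ drawn in this way, $b$ is uniform over the $K$ types, and $p$ given $b$ is Dirichlet$(b_1+1,\dots,b_k+1)$. Hence, given $b$, the vector $(p_jD_{ji})_{j,i}$ is uniform on $\Delta_{n+k-1}$. Now
\[
(p,W)=\sum_{j,i}p_jD_{ji}\,(e_j,e_{\tau(b,j,i)}).
\]
So the conditional law of $(p,W)$ is uniform on $\sigma_b$ if $\sigma_b$ is full-dimensional, and is singular otherwise. If every $\sigma_b$ is full-dimensional, the density of $(p,W)$ relative to the uniform law on $\Pi$ is $\sum_b1_{\sigma_b}$. This equals one almost everywhere exactly when the simplices form a dissection.

For the last statement, a dissection has $K$ simplices, each given by a spanning tree. Assign to a tree the type with $b_j=\deg(j)-1$. It suffices to show that different simplices receive different types, a fact familiar for triangulations \citep{postnikov2009}. Every type then occurs once, and listing the neighbors of each stratum in any order defines the table.

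Root a tree at a stratum $j_0$, and put unit weight on the edge from each label to its parent. Each label then has total weight $1$, and stratum $j$ has total weight $b_j+1\{j=j_0\}$. Average over $j_0$. Every edge $jv$ of the tree receives positive weight, from the choice $j_0=j$. Writing $\mathbf{1}$ for a vector of ones, the point
\[
\frac{1}{n+1}\big(b+k^{-1}\mathbf{1},\ \mathbf{1}\big)
\]
therefore lies in the interior of the simplex. It depends only on $b$, so two simplices of a dissection cannot have the same type. \epf

For a tiling rule, the pivot (\ref{eq:pivot}) can be solved for the data. Locating $(p,U)$ in the dissection gives the type of the sample, and its barycentric coordinates give the probabilities of all the spacings. This is the analogue of the equation $Y_{(i)}=F^{-1}(U_{(i)})$ on the line.

\section{Consequences for model-free GF inference}\label{sec:consequences}

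\subsection{Evidence about arbitrary events}

The CP guarantee concerns unions of focal sets with prespecified labels. For the rules of Theorem \ref{thm:main}, a guarantee extends to events that have nothing to do with the ranking.

\begin{theorem}\label{thm:events}
Let the rule be separating, and let $B$ be a fixed Borel set with $\lambda(B)>0$. For almost every sample,
\begin{equation}\label{eq:hall}
\overline{\mu}_S(B)\ge\frac{|S\cap B|+1}{n+1}.
\end{equation}
Consequently, suppose $Y_1,\dots,Y_{n+1}$ are exchangeable with a density relative to $\lambda^{n+1}$, and $S=\{Y_1,\dots,Y_n\}$. For every fixed Borel $g:\Y\to\R$ and every $\alpha\in(0,1)$,
\[
\Pr\Big[\overline{\mu}_S\big\{y:g(y)\ge g(Y_{n+1})\big\}\le\alpha\Big]\le\alpha.
\]
In particular, $\Pr\{\overline{\mu}_S(B)\le\alpha\text{ and }Y_{n+1}\in B\}\le\alpha$ for every fixed event $B$.
\end{theorem}
\pf Let $N(S):=\{v:\lambda(A_v(S)\cap B)>0\}$, which is nonempty. If (\ref{eq:hall}) fails with positive probability, there are $j$ and $V$, with $1\le|V|\le j$, such that $|S\cap B|=j$ and $N(S)=V$ with positive probability.

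Draw a set $S_0$ of $n-j$ points from $\lambda(\cdot\mid B^c)$, taking $S_0$ empty if $j=n$. Draw $M$ further points from $\lambda(\cdot\mid B)$, and let $R$ be the union. For each $j$-subset $S_1$ of the $M$ points, the sample $S=S_0\cup S_1$ has $N(S)=V$ with a probability $\delta>0$ that does not depend on $M$. When this happens, $\kappa(S,R)$ is almost surely supported on $V$, and it has sum $M-j$. There are at most $(M+1)^{j-1}$ such vectors. Injectivity of the count map gives, on taking expectations,
\[
\delta\binom{M}{j}\le(M+1)^{j-1},
\]
which is false for large $M$. This proves (\ref{eq:hall}).

For $\lambda$-almost every $y'$, the event $\{g\ge g(y')\}$ has positive measure. By (\ref{eq:hall}) and Fubini's theorem, almost surely
\[
\overline{\mu}_S\{g\ge g(Y_{n+1})\}\ge\frac{1+\sum_{i=1}^n1\{g(Y_i)\ge g(Y_{n+1})\}}{n+1}.
\]
The right side is the conformal p-value for the score $g$. By exchangeability, it is at most $\alpha$ with probability at most $\alpha$. The last claim follows on taking $g=1_B$. \epf

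Thus one GF distribution can be reported to users with different scores or losses, and each obtains a valid prediction bound from it. The event or score must be fixed in advance. This is weaker than the type 2 validity of \cite{cella2022}, which \cite{williams2023} showed to fail for disjoint focal sets. Inequality (\ref{eq:hall}) does not hold for all conformal rules. In the example of Section \ref{sec:motivation}, two short intervals around $0$ and $1$ contain the whole sample but have plausibility $2/3$.

\subsection{Scores based on distances}

The necessity of separation excludes many familiar scores at once.

\begin{theorem}\label{thm:nogo}
Let $\Y=\R^d$, with $\lambda$ equivalent to Lebesgue measure. A conformal rule satisfying $\ell(u-S,u-y)=\ell(S,y)$ for all $u$, $S$, and $y$ is not distribution-free.
\end{theorem}
\pf Suppose it is distribution-free, and hence separating. In Definition \ref{def:sep}, $V=\emptyset$ would give $S\cap B\subseteq S'\cap B$, and $V=[n+1]$ would give $S'\setminus B\subseteq S\setminus B$. Both contradict (a). So for almost every pair of independent samples, some nonempty proper $V$ has $A_V(S)\subseteq A_V(S')$ up to a null set. (If the roles were exchanged, take the complement of $V$.) Inclusions below are likewise up to null sets.

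Give the labeled partitions of $\R^d$, modulo null sets, the separable metric $\sum_v\lambda(A_v\triangle A'_v)$. Let $\nu$ be the law of the partition produced by a sample from $\lambda$. Fix $u$, and apply the preceding paragraph to $S$ and $u-S'$. For $\nu\times\nu$-almost every $(A,A')$,
\[
A_V\subseteq u-A'_V\quad\text{for some nonempty proper }V.
\]
Reflection preserves null sets and is therefore continuous in this metric, so the displayed relation is closed. It thus holds for all $A,A'$ in the support of $\nu$.

Fix $A$ in the support with all blocks of positive measure, which is possible by (\ref{eq:pivot}), and take $A'=A$. For each $u$, some nonempty proper $V$ has $A_V\subseteq u-A_V$, and reflecting again gives equality. The finitely many closed sets $\{u:A_V=u-A_V\}$ cover $\R^d$, so one has nonempty interior. The difference of two elements of that set is a period of $A_V$. The periods form a group with nonempty interior, which must be $\R^d$. Hence $A_V$ or its complement is null, a contradiction. \epf

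The hypothesis holds for every score without ties that depends only on the pairwise distances in some norm. It also holds for distance from the sample mean, for Mahalanobis distance, and for kernel density scores with a symmetric kernel, whenever these have no ties. For such scores the joint law of the coverages depends on the population, at every sample size and in every dimension.

\section{Illustration of non-sequential blocks}\label{sec:illustration}

Separation can often be verified without any calculation of distributions. Give each label $v\in[n+1]$ its own Borel score $s_v$, with a nonatomic law under $\lambda$, and let the label prefer points with higher scores. Give each point $y$ a strict preference order over the labels, depending measurably on $y$. A matching of a sample into the labels is {\em stable} if no point and label prefer each other to their present positions, where being unmatched is worst. By \cite{gale1962}, there is a stable matching that every label likes at least as well as any other stable matching. It matches all $n$ points and leaves one label free.

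For this matching, let $c_v$ be the $s_v$-score of the point matched to $v$, with $c_v=-\infty$ for the free label. Define
\begin{equation}\label{eq:stable}
\ell(S,y):=\text{ch}_c(y):=\text{the label that $y$ most prefers among }\{v:s_v(y)\ge c_v\}.
\end{equation}
The description by cutoffs follows \cite{azevedo2016}, and the cycle in the next proof is a rotation in the sense of \cite{irving1986}.

\begin{theorem}\label{thm:stable}
For any such scores and preferences, the rule (\ref{eq:stable}) is separating. It is therefore conformal, with $\textup{Dirichlet}(1,\dots,1)$ coverages.
\end{theorem}
\pf Let $S\ne S'$ have cutoffs $c$ and $c'$. Almost surely each $s_v$ is injective on $S\cup S'$, so $c\ne c'$. After exchanging roles if needed, $V:=\{v:c_v>c'_v\}$ is nonempty. Put $B:=\{y:\text{ch}_c(y)\in V\}$, so that (b) holds.

In passing from $c$ to $c'$, labels in $V$ can only become available to a point, and labels outside $V$ can only become unavailable. Thus $\text{ch}_{c'}(y)\in V$ for every $y\in B$, which gives (c).

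By stability, each $x\in S$ is matched to $\text{ch}_c(x)$, and similarly for $S'$. Every $v\in V$ has a finite cutoff $c_v$, so $|S\cap B|=|V|$. Every point of $S'\cap B$ is matched into $V$, so $|S'\cap B|\le|V|$. To prove (a), suppose equality holds. Then each $v\in V$ has a partner $x_v\in S'\cap B$.

Let $\phi(v)$ be the favorite label of $x_v$ in the set $\{w:s_w(x_v)>c'_w\}$. This set excludes $v$ and contains $\text{ch}_c(x_v)\in V$. Any member outside $V$ is available at $c$, and so is worse for $x_v$ than $\text{ch}_c(x_v)$. Therefore $\phi$ maps $V$ into $V$ and has no fixed point. Choose a cycle of $\phi$, and move $x_v$ to $\phi(v)$ for each $v$ on the cycle.

The labels on the cycle strictly improve, and the others are unchanged. If a label $w$ prefers a point $x$ to its new partner, then $s_w(x)>c'_w$. If $x$ was not moved, it prefers its own label to $w$ by the stability of the old matching. If it was moved, the same holds by the definition of $\phi$. The new matching is thus stable, contradicting the optimality of the old one for the labels. \epf

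For example, suppose $d$ residual scores are to be combined into a rectangular prediction set. Allot $r_j\ge1$ labels to the $j$-th score, with $r:=\sum_jr_j\le n$, and let every point rank the remaining labels last. Stability forces the $r$ allotted labels to be matched. The union of the remaining blocks is then a box in the $d$ scores, with exactly beta$(n+1-r,r)$ coverage. Unlike the box of \cite{wald1943}, it requires no order in which the coordinates are to be cut.

\subsection{Other constructions from the literature}

Let $c_1,\dots,c_{n+1}$ now be Borel cost functions whose pairwise differences have nonatomic laws under $\lambda$. Rank $n+1$ points by their cheapest assignment to the labels, as in \cite{ndiaye2025}. If $a_v(S)$ is the least cost of assigning $S$ to the labels other than $v$, then $\ell(S,y)$ is an element, say the least, of
\[
M_S(y):=\underset{v}{\text{argmin}}\,\{c_v(y)+a_v(S)\}.
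\]
The next statement can also be deduced from the bijection of \cite{bernstein1993}. A direct check is included because the example is needed below.

\begin{lemma}\label{lem:assign}
The optimal assignment rule is separating.
\end{lemma}
\pf First, if an optimal assignment of $S$ omitting a label $u$ sends $x$ to $v$, then $v\in M_S(x)$. To see this, superimpose it on an optimal assignment omitting any label $w$, and replace the edge $xv$ by $xw$. In the resulting bipartite multigraph each point has degree two and each label has degree at most two. It splits into two assignments of $S$, which omit $u$ and $v$. Comparing costs gives $a_u+a_w-c_v(x)+c_w(x)\ge a_u+a_v$, as claimed. Applying the claim also with $v$ omitted shows that $|M_S(x)|\ge2$.

Let $V$ be the set of labels maximizing $a_v(S)-a_v(S')$. If $V=[n+1]$, then $M_S=M_{S'}$, so a point $x\in S\setminus S'$ has $|M_{S'}(x)|\ge2$. This has probability zero because $x$ is independent of $S'$. So $V$ is proper. Put $B:=\{y:M_S(y)\cap V\ne\emptyset\}$. Then (b) holds, and the choice of $V$ gives $M_{S'}(y)\subseteq V$ for $y\in B$, which implies (c). An optimal assignment of $S$ omitting a label outside $V$ shows that $|S\cap B|\ge|V|$. One of $S'$ omitting a label in $V$ shows that $|S'\cap B|\le|V|-1$. \epf

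{\em Sequential cutting is not necessary.} In the schemes of Tukey, Fraser, and Kemperman, the first cut uses an ordering chosen in advance. Some nonempty proper union of blocks therefore always belongs to one fixed nested family of sets. Take $n=2$, $\Y=\R^2$ with Gaussian $\lambda$, and $c_v(y)=-\langle u_v,y\rangle$, where $u_1,u_2,u_3$ are unit vectors at angles of $120^\circ$. The blocks are three sectors with fixed directions and a common apex $z(S)$. Since $z(S+t)=z(S)+t$, the apex has a density. If translates of a sector, or of its complement, are nested, then any two of their apexes differ by a vector in that sector or its negative. These apexes lie on a Lipschitz curve, which is null. So for any fixed nested family, almost surely none of the six unions belongs to it.

{\em Linkage is not necessary.} Among three points in the plane, give label 1 to the leftmost. Give labels 2 and 3 to the others in increasing order of height if the leftmost point has positive height, and in decreasing order otherwise. This is a sequential scheme of the kind in \cite{fraser1951}, so it has Dirichlet coverages. But replacing the leftmost point can exchange the labels of the other two, which is impossible in a linkage matching field \citep[Proposition 3.5]{loho2020}.

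\section{Concluding remarks}\label{sec:conclusion}

Every ranking without ties makes GF probability agree with frequentist probability for the rank of one future observation. Theorem \ref{thm:main} identifies the rankings for which the agreement extends to the block counts of any number of future observations, and to the population coverages. They need not come from a fixed score or from successive cuts. What they must do is separate any two samples.

Two limits of the result should be stated. The rules considered are deterministic and symmetric. Split CP is covered by conditioning on its training fold, but rules that are distribution-free only after averaging over a randomization, or over the order of the data, are not classified. Also, for fewer than $n+1$ blocks, Theorem \ref{thm:spacing} reduces the problem to finite tables but gives no pairwise criterion. In particular, it remains open whether every distribution-free tolerance region is a union of blocks of a separating rule.

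\appendix
\section{}

{\noindent\bf Proof of Proposition \ref{prop:moments}.} Only sufficiency needs proof. For a finite set $R$, let $h(R)$ be the number of $n$-subsets $S$ with $R\setminus S\subseteq A_1(S)$. If $R$ consists of $n+m$ iid draws from $P$, then
\[
E_P\,h(R)=\binom{n+m}{n}E_PW_1^m.
\]
By the completeness argument in Lemma \ref{lem:count}, the $m$-th moment is independent of $P$ if and only if $h$ is constant on almost all $(n+m)$-sets.

Let $m>5n$, and suppose this holds for all smaller orders. Expanding $t=1+(t-1)$ gives
\[
F_R(t):=\sum_{S\subseteq R,\ |S|=n}t^{|A_1(S)\cap R|}=\sum_{R'\subseteq R,\ |R'|\ge n}h(R')\,(t-1)^{|R'|-n}.
\]
For almost every pair $R,\tilde R$ of $(n+m)$-sets, the terms from proper subsets cancel, so
\[
F_R(t)-F_{\tilde R}(t)=\{h(R)-h(\tilde R)\}(t-1)^m.
\]
Each polynomial on the left has nonnegative coefficients summing to $\binom{n+m}{n}$. Comparing the sums of absolute coefficients yields
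\[
|h(R)-h(\tilde R)|\le2^{1-m}\binom{n+m}{n}\le2\cdot5^n\Big(\frac58\Big)^m\le2\Big(\frac{5^6}{8^5}\Big)^n<1.
\]
The second inequality uses $\binom{n+m}{n}(1/5)^n(4/5)^m\le1$. Since $h$ takes integer values, $h(R)=h(\tilde R)$. By induction all moments of $W_1$, and hence its law, are independent of $P$.

For a spacing rule, $h(R)$ almost surely depends only on the numbers $|R\cap E_j|$. It is therefore enough to check the finitely many such vectors with sum at most $6n$. \hfill $\blacksquare$

\end{document}
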